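# Efficient estimation of a polynomial trend under strong dependence and infinite variance

Claude

*Autonomous unpublished manuscript*

**Abstract** A polynomial trend is observed with moving average errors. The innovations are symmetric with tail index $\alpha\in(0,2)$, and the coefficients decay like $j^{-\beta}$, where $1/\alpha<\beta<1/\alpha+1/2$. For a known invertible filter satisfying a second-order condition and a regular innovation density, the regression experiment is shown to converge in Le Cam's distance on the whole parameter space. In the limit, a stable noise is observed through band-limited test functions. This gives the exact asymptotic minimax risk for every bounded loss. The optimal rate for the level of the trend is $(n\log^2n)^{-(\beta-1/\alpha)}$, which is faster than the known rates of M-estimators. An explicit estimator attains it and has a stable limit. When $\beta<1$, the rate is also attained without knowledge of the filter or the innovation law, provided that one tuning constant is small enough.

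**Keywords** Asymptotic efficiency · Band-limited function · Heavy tails · Limit experiment · Long-range dependence

## 1 Introduction

Let $\{\xi_j,\ j\in\mathbf Z\}$ be i.i.d. symmetric random variables in the normal domain of attraction of an $\alpha$-stable law, $0<\alpha<2$, and consider the model

$$Y_t=m(t/n)+\varepsilon_t,\qquad \varepsilon_t=\sum_{j=0}^\infty a_j\xi_{t-j},\qquad t=1,\dots,n,\tag{1}$$

where $a_j\sim cj^{-\beta}$ and $\gamma:=\beta-1/\alpha>0$. The behaviour of M-estimators in this model is well understood. Koul and Surgailis (2001) treated linear regression, Peng and Yao (2004) the local least absolute deviations estimator, and Chan and Zhang (2009) local linear M-estimators with a convex loss and a bounded score. For $\alpha>1$ and a fit based on $N$ observations, the stochastic error is of order $N^{-\gamma}$ if $\beta<1$, of order $N^{-\gamma/\beta}$ if $1<\beta<2/\alpha$, and of order $N^{-1/2}$ if $\beta>2/\alpha$. For the underlying limit theory, see also Surgailis (2002) and Liu et al. (2023).

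Chan and Zhang motivated their class of estimators by efficiency. Judging efficiency requires a bound that holds for all estimators. With finite variance there is an extensive theory. Best linear estimation of a mean or a trend under long memory was studied by Adenstedt (1974), Yajima (1991) and Dahlhaus (1995); see also Ginovyan (2026). Hallin et al. (1999) proved local asymptotic normality for regression with long-memory errors. For independent stable errors the rate $n^{-1/2}$ is attainable (Hallin et al. 2013). These results do not cover errors that have both long memory and infinite variance.

In this paper the efficiency problem is solved for $0<\gamma<1/2$, under the conditions of Sect. 2, when $m$ is a polynomial of fixed degree. This includes the mean of the series and the model fitted in each window by a local linear smoother. For $\beta<1$ there are two natural guesses for the optimal rate. One is $n^{-\gamma}$, which is shared by least squares and all the M-estimators above. The other is the finite variance rate $n^{1/2-\beta}$, which is suggested by prewhitening. Neither is correct. The optimal rate is $(n\log^2n)^{-\gamma}$, and each derivative of $m$ gains a further factor $\log^2n$. The main result, Theorem 2, identifies the limit experiment and hence the exact constants.

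The reason lies in the innovations that precede the sample. Large innovations inside the sample can be removed by a robust fit to the prewhitened data. Those before it add a smooth random function of size $n^{-\gamma}$ to the trend. This function is analytic, and its sum with the trend can be estimated with a relative error that is a negative power of $n$. That accuracy is enough to separate a polynomial from the effect of about $n\log^2n$ past innovations, and no more.

Several classical tools are used. These are the approximation of functions analytic in a strip (Achieser 1956), the inversion of generalized Stieltjes transforms (cf. Sumner 1949), and the conditionally Gaussian series for stable integrals (Samorodnitsky and Taqqu 1994, Chap. 3). That noisy data determine logarithmically many coefficients of an analytic function is familiar in numerical analysis; see Demanet and Townsend (2019).

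Below, $C$ is a constant that may change from line to line, $\|\cdot\|$ is the Euclidean or operator norm, and $d_{TV}$ is the total variation distance. We write $X_n\preceq n^b$ if $X_n=O_P(n^{b+\delta})$ for every $\delta>0$.

## 2 Estimators and the limit experiment

Let $m$ be a polynomial of degree at most $p$, identified when convenient with the vector $(m(t/n))_{t\le n}$. Let $x_0\in[0,1]$, which may depend on $n$. The following conditions are used.

1. The $\xi_j$ are i.i.d. and symmetric, and $1-Ee^{iu\xi_0}\sim|u|^\alpha$ as $u\to0$, where $0<\alpha<2$.
2. $a_j=cj^{-\beta}+O(j^{-\beta-1/2})$, where $c>0$ and $1/\alpha<\beta<1/\alpha+1/2$.
3. $a(z)=\sum a_jz^j$ has no zero in $|z|\le1$, with $a(1)=\infty$ if $\beta\le1$.
4. $\xi_0$ has a positive, absolutely continuous density $f$ with finite Fisher information, and $|x|^{1+\alpha}f(x)$ has a finite positive limit as $|x|\to\infty$.

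Conditions 1 and 4 hold for suitably scaled symmetric stable laws and Student laws with $\alpha$ degrees of freedom. Conditions 2 and 3 hold for $a_j=(1+j)^{-\beta}$ with $\beta$ in the stated range. They also hold for causal invertible fractional ARIMA filters with memory parameter in $(0,1-1/\alpha)$. Put

$$d=(1-\beta)_+,\qquad \kappa=\tfrac12-d-\gamma>0,\qquad \nu=2\alpha\beta-3>-1,\qquad \tau=\frac{2\kappa}{\pi}\log n,$$

and parametrize $m$ by $\theta\in\mathbf R^{p+1}$, where

$$\theta_k=\frac{\tau^{2k}}{\sigma_n}\,\frac{m^{(k)}(x_0)}{k!},\quad 0\le k\le p,\qquad \sigma_n=c\,(n\tau^2)^{-\gamma}.\tag{2}$$

Let $\mathcal B$ be the space of real even Schwartz functions whose Fourier transforms have compact support in $(-1,1)$. Let $Z_\alpha$ be a standard symmetric $\alpha$-stable Lévy process. For $F\in\mathcal B$ define

$$D_kF=\frac{F^{(2k)}(0)}{(2k)!\binom{-\beta}{k}},\qquad U(F)=\int_0^\infty s^{-\beta}F(s^{-1/2})\,\mathrm dZ_\alpha(s).$$

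Then $Ee^{iU(F)}=\exp\{-2\int_0^\infty|F(z)|^\alpha z^\nu\,\mathrm dz\}$. Fix $F_0,\dots,F_p\in\mathcal B$ with $D_kF_j=\delta_{kj}$. This is possible because the $D_kF$ are multiples of distinct moments of the Fourier transform of $F$. Put $\mathbf U=(U(F_0),\dots,U(F_p))$.

The estimator has two steps. Let $\mathsf A$ be the $n\times n$ lower triangular matrix with entries $a_{t-j}$, and let $\Pi=\mathsf A^{-1}$. Let $V\subset\mathbf R^n$ consist of the vectors that are polynomials of degree at most $p+\lceil\log_2n\rceil$ on each block $2^i\le t<2^{i+1}$. Let $\ell_\lambda$ be the loss of Huber (1973), with derivative $\psi_\lambda(x)=\max\{-\lambda,\min(x,\lambda)\}$. The first step is

$$\widehat G=\operatorname*{argmin}_{v\in V}\sum_{t=1}^n\ell_\lambda\big((\Pi(Y-v))_t\big),\qquad\lambda=\exp\sqrt{\log n}.$$

If there are several minimizers, the one nearest to $Y$ is taken.

For $F\in\mathcal B$, let $\Psi(\phi)=F(\tau\phi)e^{-\phi^2}$, which is an entire function. Define $J$ on $[1,\infty)$ and $w_F$ on $(0,1)$ by

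$$J(\cosh^2u)=-\frac1\pi\operatorname{Im}\Psi\Big(u+\frac{i\pi}2\Big),\quad u\ge0,\qquad w_F(x)=\frac1x\int_1^{1/x}(1-xv)^{\beta-1}J'(v)\,\mathrm dv.\tag{3}$$

For $y\in\mathbf R^n$ write $\langle w,y\rangle=\sum_ty_t\int_{(t-1)/n}^{t/n}w(x)\,\mathrm dx$. In the second step, $\widehat m$ is the polynomial of degree at most $p$ that solves

$$\langle w_{F_k},\widehat G-\widehat m\rangle=0,\qquad k=0,\dots,p.\tag{4}$$

Let $\widehat\theta$ correspond to $\widehat m$ through (2).

**Theorem 1** *Under conditions 1–3, (4) has a unique solution for large $n$. The law of $\widehat\theta-\theta$ does not depend on $m$, and $\widehat\theta-\theta\to^d\mathbf U$. In particular,*

$$\frac1c\Big(\frac{4\kappa^2}{\pi^2}\,n\log^2n\Big)^{\gamma}\big(\widehat m(x_0)-m(x_0)\big)\longrightarrow^d U(F_0).$$

Let $\mathcal E_n$ be the experiment of observing (1), with the filter and $f$ known and with parameter $\theta\in\mathbf R^{p+1}$. Let $\mathcal E$ be the experiment of observing

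$$X(F)=\sum_{k=0}^p\theta_kD_kF+U(F),\qquad F\in\mathcal B.\tag{5}$$

Countably many test functions suffice. Put $\mathcal B_0=\{F\in\mathcal B:D_0F=\dots=D_pF=0\}$. Choose linearly independent $F_{p+1},F_{p+2},\dots\in\mathcal B_0$ whose span is dense in $\mathcal B_0$ for the metric of $L^\alpha((0,\infty),z^\nu\mathrm dz)$, and put $\mathbf S=(U(F_j))_{j>p}$. Each $X(F)$ is almost surely a function of $(\theta+\mathbf U,\mathbf S)$, and the function does not depend on $\theta$. We identify $\mathcal E$ with the observation of this pair.

For experiments $\mathcal F=(P_\theta)$ and $\mathcal G=(P'_\theta)$, let

$$\operatorname{def}(\mathcal F,\mathcal G)=\inf_K\sup_\theta d_{TV}(KP_\theta,P'_\theta),$$

where $K$ ranges over Markov kernels. The distance $\Delta$ of Le Cam (1986) is the larger of the two deficiencies.

**Theorem 2** *Under conditions 1–4, $\Delta(\mathcal E_n,\mathcal E)\to0$. The vector $\mathbf U$ has a conditional Lebesgue density $q(\cdot\mid\mathbf S)$, and for every bounded Borel function $L$ on $\mathbf R^{p+1}$,*

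$$\lim_{n\to\infty}\ \inf_{T}\ \sup_{m}\ E\,L(T-\theta)=E\Big[\inf_{y\in\mathbf R^{p+1}}\int L(u-y)\,q(u\mid\mathbf S)\,\mathrm du\Big],\tag{6}$$

*where $T$ ranges over all, possibly randomized, estimators.*

*Remark 1* For $L(u)=I(|u_k|>x)$, the right-hand side of (6) tends to 1 as $x\downarrow0$ and to 0 as $x\uparrow\infty$. Hence the minimax rate for $m^{(k)}(x_0)$ is exactly

$$n^{-\gamma}(\log n)^{-2\gamma-2k}.$$

The bound (6) is the risk of the Pitman (1939) estimator in $\mathcal E$. It involves neither the Fisher information of $f$ nor the short-range part of the filter.

*Remark 2* For $p=0$, minimizing the scale of the limit in Theorem 1 means minimizing $\int|F|^\alpha|z|^\nu\mathrm dz$ subject to $F(0)=1$. This is a weighted form of the point evaluation problem in Paley–Wiener spaces studied by Brevig et al. (2022).

When $\beta<1$, the filter need not be known. Fix $\epsilon>0$. Let $B$ be the backshift operator, and put

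$$\Theta_M(z)=\frac{(1-z^M)^{p+2}}{1-z},\qquad \Sigma_M=\sum_{t=(p+2)M}^n(\Theta_M(B)Y_t)^2.$$

With $M=\lfloor n^{1/2}\rfloor$, let $\widetilde d=\frac12\log_2(\Sigma_{2M}/\Sigma_M)-\frac12$. Let $\widehat d$ be the multiple of $n^{-\epsilon}$ in $[0,1/2]$ nearest to $\widetilde d$. Write $\mathsf T_e$ for the $n\times n$ lower triangular Toeplitz matrix of $(1-z)^e$, and $\widetilde m$ for the least squares polynomial. Put

$$\check G=\widetilde m+\mathsf T_{-\widehat d}\ \psi_\lambda\big(\mathsf T_{\widehat d}(Y-\widetilde m)\big),\qquad\lambda=n^{1/4},$$

with $\psi_\lambda$ applied to each coordinate. Define $\check m$ by (3) and (4), using $\check G$ in place of $\widehat G$, $1-\widehat d$ in place of $\beta$, and $\tau=(\epsilon/20)\log n$. The $F_k$ depend on $\beta$ only through scalar factors, which do not affect (4). Thus $\check m$ involves no unknown quantity.

**Theorem 3** *Suppose that conditions 1 and 2 hold with $\beta<1$, and that*

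$$0<\epsilon<\min\{(1-\beta)/2,\ 1/\alpha-1/2\}.$$

*Define $\theta$ and $\check\theta$ from $m$ and $\check m$ by (2) with $\tau=(\epsilon/20)\log n$. Then $\check\theta-\theta\to^d\mathbf U$.*

This estimator has the optimal rate. It is not claimed to attain the constant in (6).

*Remark 3* Let $m$ be any function with a bounded derivative of order $p+1$, and keep the $N\sim2nh\to\infty$ observations within distance $h$ of an interior point. Under conditions 1–4, Lemmas 1 and 2 below show that replacing $m$ by its Taylor polynomial changes their law by $O(N^{1/2-d}h^{p+1})$ in total variation. If this tends to zero, the theorems apply to the window, and the best rate for the level is $(N\log^2N)^{-\gamma}$. For $\alpha>1$, the M-estimators of Chan and Zhang (2009) then lose a factor $(\log N)^{2\gamma}$ if $\beta<1$ and a power of $N$ if $\beta>1$. This comparison concerns estimators that use the same window.

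*Remark 4* The restriction $\gamma<1/2$ is essential. If $\gamma>1/2$ and the other assumptions hold, then (8) and Lemmas 1 and 2 show that the sequence $\Pi\rho$, with $\rho$ as in (7), is square summable almost surely. Delete the first $n_0$ coordinates of $\Pi Y$, where $n_0\to\infty$ slowly. What remains is within $o(1)$ in total variation of the corresponding part of $\Pi m+\xi$, a regression with independent errors. The case $\gamma=1/2$ is not treated here.

## 3 Auxiliary lemmas

Conditions 1 and 2 are assumed throughout. Condition 1 implies $P(|\xi_0|>x)\le Cx^{-\alpha}$. With $\xi=(\xi_1,\dots,\xi_n)'$, model (1) reads

$$Y=m+\mathsf A\xi+\rho,\qquad\rho=\sum_{s\ge1}\xi_{1-s}\mathbf a_s,\qquad\mathbf a_s=(a_{t+s-1})_{t\le n}.\tag{7}$$

Put $\mathbf b_s=(c(t+s)^{-\beta})_{t\le n}$. Since $\beta>1/2$, condition 2 gives, for real $s\ge1$,

$$\|\mathbf a_{\lceil s\rceil}\|\le Cs^{1/2-\beta},\qquad\|\mathbf a_{\lceil s\rceil}-\mathbf b_s\|\le Cs^{-\beta}.\tag{8}$$

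**Lemma 1** (i) *For $0<r<\alpha$, vectors $v_s$ in a Hilbert space and real numbers $v_{st}$,*

$$E\Big\|\sum_s\xi_sv_s\Big\|^r\le C\sum_s\|v_s\|^r,\qquad E\Big|\sum_{s<t}v_{st}\xi_s\xi_t\Big|^r\le C\sum_{s<t}|v_{st}|^r.$$

(ii) *Under condition 4, $d_{TV}(\xi+v,\xi)\le C\|v\|$ for $v\in\mathbf R^n$.*

*Proof* (i) Given the $|\xi_s|$, the terms of each sum are orthogonal. Apply Jensen's inequality and the subadditivity of $x^{r/2}$.

(ii) Finite Fisher information gives $\int(\sqrt{f(x-v_t)}-\sqrt{f(x)})^2\mathrm dx\le Cv_t^2$. The squared Hellinger distance is subadditive over products, and the Hellinger distance bounds $d_{TV}$. □

For $v\in\mathbf R^n$, let $\|v\|_{BV}=|v_1|+|v_n|+\sum_{t<n}|v_{t+1}-v_t|$.

**Lemma 2** *Under condition 3, $\|\mathsf A\|\le Cn^d\log n$, $\|\Pi\|\le C$ and $\|\Pi v\|\le Cn^{1/2-d}\|v\|_{BV}$.*

*Proof* The first bound follows from $\|\mathsf A\|\le\sum_{j<n}|a_j|$. If $\beta<1$, then

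$$a(z)=c\,\Gamma(d)(1-z)^{-d}+a^*(z),\qquad a_j^*=O(j^{-\beta-1/2}),\tag{9}$$

and $a^*$ is continuous on the closed disc. If $\beta=1$, the same holds with leading term $-c\log(1-z)$. If $\beta>1$, then $a$ itself is continuous there. In each case condition 3 gives $|1/a(z)|\le C|1-z|^d$ on the disc, so $\|\Pi\|\le C$. By summation by parts and Parseval's identity,

$$\|\Pi v\|^2\le C\|v\|_{BV}^2\int_0^\pi\omega^{2d}\min(n,1/\omega)^2\,\mathrm d\omega\le Cn^{1-2d}\|v\|_{BV}^2.\qquad\square$$

We place the time $-s$ at the point $\phi>0$ given by $s=n/\sinh^2\phi$. Then

$$(nx+s)^{-\beta}=s^{-\beta}H_x(\phi),\qquad H_x(\phi)=(1+x\sinh^2\phi)^{-\beta}.$$

For $0<x\le1$, $H_x$ is analytic in the strip $|\operatorname{Im}\phi|<\pi/2$. The next two lemmas show that resolving frequencies up to $\tau$ in $\phi$ costs a factor of about $e^{\pi\tau/2}=n^\kappa$. This is where the constant in $\tau$ comes from.

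Let $D_k$ act in the variable $\phi$. The binomial series shows that

$$P_k(x)=D_kH_x,\qquad Q_k(x)=D_k\big(e^{\phi^2}H_x\big)$$

are monic polynomials of degree $k$.

**Lemma 3** *Let $F\in\mathcal B$ have Fourier transform supported in $[-\varsigma,\varsigma]$. For any $\tau\ge1$ and any value $\beta\ge1/2$,*

$$\|w_F\|_\infty\le C\tau e^{\pi\varsigma\tau/2},\qquad\int_0^1w_F(x)H_x(\phi)\,\mathrm dx=F(\tau\phi)e^{-\phi^2},\quad\phi\in\mathbf R,\tag{10}$$

*with $C$ locally uniform in $\beta$. Moreover, $\int_0^1w_FQ_k\,\mathrm dx=\tau^{2k}D_kF$.*

*Proof* Put $K=\tau e^{\pi\varsigma\tau/2}$. For $|\operatorname{Im}\phi|\le\pi/2$ and $u=\operatorname{Re}\phi$,

$$|\Psi(\phi)|+|\Psi'(\phi)|\le CK(1+|u|)e^{-u^2}.$$

Since $\Psi$ is even, $\Phi(\sinh^2\phi)=\Psi(\phi)$ defines an analytic function $\Phi$ on $\mathbf C\setminus(-\infty,-1]$ that vanishes at infinity. Its boundary values at $-\cosh^2u\pm i0$ are $\Psi(u\pm i\pi/2)$. Cauchy's formula gives

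$$\Phi(y)=\int_1^\infty\frac{J(v)}{v+y}\,\mathrm dv,\qquad y\ge0.$$

We have $J(1)=0$, because $\Psi$ is real on the imaginary axis. Also, for every $l$, $|J(v)|\le C_lKv^{-l}$ and $|J'(v)|\le C_lK(v-1)^{-1/2}v^{-l}$.

Let $W(t)=\int_1^tJ'(v)(t-v)^{\beta-1}\mathrm dv$, so that $w_F(x)=x^{\beta-2}W(1/x)$. For $t\le4$, we have $|W(t)|\le CK(t-1)^{\beta-1/2}\le CK$. For $t>4$, the integral over $[t/2,t]$ is $O(Kt^{\beta-2})$. So is the integral over $[1,t/2]$, after one integration by parts. Hence $\|w_F\|_\infty\le CK$.

Next, $\int_0^1w_F(x)(1+xy)^{-\beta}\mathrm dx=\int_1^\infty W(t)(t+y)^{-\beta}\mathrm dt$. Since

$$\beta\int_v^\infty(t-v)^{\beta-1}(t+y)^{-\beta-1}\,\mathrm dt=\frac1{v+y},$$

its derivative in $y$ equals

$$-\int_1^\infty\frac{J'(v)}{v+y}\,\mathrm dv=-\int_1^\infty\frac{J(v)}{(v+y)^2}\,\mathrm dv=\Phi'(y).$$

Both functions vanish as $y\to\infty$, which proves (10). For the last assertion, multiply the identity in (10) by $e^{\phi^2}$ and apply $D_k$. □

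**Lemma 4** *Let $0<\eta<1$, $\tau=(2\kappa/\pi)\log n$ and $\bar\tau=(1+\eta)\tau$. For large $n$ and $x\in[1/n,1]$ there are functions $\widetilde H_x$ such that $\widetilde H_x(\cdot/\bar\tau)\in\mathcal B$, $D_k\widetilde H_x=P_k(x)$ for $k\le p$, and, for every $l$ and all real $\phi$,*

$$\big\|\big(H_{t/n}(\phi)-\widetilde H_{t/n}(\phi)\big)_{t\le n}\big\|_{BV}\le C_l\,n^{-\kappa-\kappa\eta/5}(1+|\phi|)^{-l}.$$

*Proof* Let $\vartheta=\frac\pi2(1+\eta/4)/(1+\eta/2)$ and $|\operatorname{Im}\phi|\le\vartheta$. Then $|\arg\cosh\phi|\le\vartheta$ and $|\cosh\phi|\ge\cos\vartheta\cosh(\operatorname{Re}\phi)$. Therefore $1+x\sinh^2\phi=1-x+x\cosh^2\phi$ has argument in $[-2\vartheta,2\vartheta]$ and modulus at least $\cos\vartheta\,(1-x+x|\cosh\phi|^2)$. It follows that

$$|H_x(\phi)|+|x\partial_xH_x(\phi)|\le C\min\{1,(xe^{2|\operatorname{Re}\phi|})^{-\beta}\}.$$

Shift the contour of integration to $\operatorname{Im}\phi=\pm\vartheta$. The $j$th derivatives of the Fourier transforms of $H_x$ and $x\partial_xH_x$ are then seen to be at most $C_j(\log n)^{j+1}e^{-\vartheta|\omega|}$ at frequency $\omega$.

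Take a smooth even $\chi$ that equals 1 on $[-1-\eta/2,1+\eta/2]$ and has compact support in $(-1-\eta,1+\eta)$. Obtain $H_x^*$ by multiplying the Fourier transform of $H_x$ by $\chi(\omega/\tau)$. By Fourier inversion and $l$ integrations by parts, each fixed $\phi$-derivative of $H_x-H_x^*$ and of $x\partial_x(H_x-H_x^*)$ is bounded by

$$C(\log n)^Ce^{-\vartheta(1+\eta/2)\tau}(1+|\phi|)^{-l}=C(\log n)^Cn^{-\kappa-\kappa\eta/4}(1+|\phi|)^{-l}.$$

Put $\widetilde H_x=H_x^*+\sum_{k\le p}D_k(H_x-H_x^*)F_k$. It has the first two properties. The same bound holds for $H_x-\widetilde H_x$ and $x\partial_x(H_x-\widetilde H_x)$. Integration over $x\in[1/n,1]$ costs one more factor $\log n$. □

Define

$$R(x)=c\sum_{s\ge1}(nx+s)^{-\beta}\xi_{1-s},\qquad U_n(F)=\sigma_n^{-1}\int_0^1w_F(x)R(x)\,\mathrm dx.$$

The series converges in $L^2[0,1]$ in probability, by Lemma 1.

**Lemma 5** *For bounded $w$, $|\langle w,\rho\rangle-\int_0^1wR\,\mathrm dx|\le\|w\|_\infty O_P(n^{-1/2})$. For any sequence $\tau\to\infty$, the finite-dimensional distributions of $U_n$ converge to those of $U$.*

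*Proof* For $x\in((t-1)/n,t/n]$, we have $|a_{t+s-1}-c(nx+s)^{-\beta}|\le C(t+s)^{-\beta-1/2}$. As a function of $x$, this difference has $L^2$ norm at most $Cn^{-1/2}s^{-\beta}$. Lemma 1 with $1/\beta<r<\alpha$ gives the first claim.

Let $N=n\tau^2$. By (10), $U_n(F)=N^{-1/\alpha}\sum_sk_n(s/N)\xi_{1-s}$, where

$$k_n(u)=u^{-\beta}F(\tau\phi)e^{-\phi^2},\qquad\tau\sinh\phi=u^{-1/2}.$$

Locally uniformly in $u>0$, $k_n(u)\to u^{-\beta}F(u^{-1/2})$. Since $u^{-\beta}\le(\tau\phi)^{2\beta}e^{2\beta\phi}$ and $F$ decreases rapidly, $|k_n(u)|\le C\min(1,u^{-\beta})$. Condition 1 and dominated convergence give

$$-\log Ee^{iU_n(F)}=\frac{1+o(1)}N\sum_{s\ge1}|k_n(s/N)|^\alpha\to\int_0^\infty u^{-\alpha\beta}|F(u^{-1/2})|^\alpha\,\mathrm du.$$

Joint convergence follows from linearity in $F$. □

**Lemma 6** *Under condition 3, $\|\widehat G-m-\rho\|\preceq n^d$.*

*Proof* Expand $(t+s)^{-\beta}$ about the midpoint $t_0$ of each dyadic block. Since $|t-t_0|/(t_0+s)\le1/3$, the Taylor polynomial of degree $\lceil\log_2n\rceil$ has error at most $Cs^{-\beta}/n$. With (8), this shows that $\mathbf a_s$ is within $Cs^{-\beta}$ of $V$. By Lemma 1, the projection $\rho_V$ of $\rho$ on $V$ satisfies $\|\rho-\rho_V\|=O_P(1)$. Hence

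$$\Pi Y=\Pi(m+\rho_V)+\xi+e,\qquad\|e\|=O_P(1).$$

The vector $\Pi(\widehat G-m-\rho_V)$ minimizes $\mathcal Q(v)=\sum_t\ell_\lambda(\xi_t+e_t-v_t)$ over $\Pi V$. Let $\Omega$ be the orthogonal projection on $\Pi V$. Its trace is $O(\log^2n)$. By symmetry and the tail bound,

$$E\|\Omega\psi_\lambda(\xi)\|^2\le C\lambda^{2-\alpha}\log^2n,\qquad E\sum_t\Omega_{tt}I(|\xi_t|>\lambda/2)\le C\lambda^{-\alpha}\log^2n.$$

So, with probability tending to one, $\|\Omega\psi_\lambda(\xi)\|+\|e\|\le\lambda/32$ and the last sum is at most $1/2$.

On this event, let $v\in\Pi V$ with $\|v\|=\lambda/4$. If $|\xi_t|\le\lambda/2$, then $\ell_\lambda$ is quadratic between $\xi_t+e_t$ and $\xi_t+e_t-v_t$. Also $v_t^2\le\Omega_{tt}\|v\|^2$, and $\psi_\lambda$ is 1-Lipschitz. Thus

$$\mathcal Q(v)-\mathcal Q(0)\ge-\frac\lambda{32}\|v\|+\frac12\sum_tv_t^2I(|\xi_t|\le\lambda/2)\ge-\frac\lambda{32}\|v\|+\frac14\|v\|^2>0.$$

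By convexity, every minimizer has norm less than $\lambda/4$. The bound on $\|\mathsf A\|$ completes the proof. □

The lower bound uses a series representation of $U$. Let $\mu(\mathrm dv)=C_0v^{-1-\alpha}\mathrm dv$ on $(0,\infty)$, with $C_0$ chosen so that $\int(1-e^{-v^2/2})\mu(\mathrm dv)=1$. Let $\{(z_i,v_i)\}$ be a Poisson process on $(0,\infty)^2$ with intensity $2z^\nu\mathrm dz\,\mu(\mathrm dv)$. Let the $g_i$ be standard normal, independent of each other and of the points. Comparing characteristic functions, we may take

$$U(F)=\sum_iv_ig_iF(z_i).$$

For a vector-valued function $\mathbf f$, the sum $\sum_iv_i^2\|\mathbf f(z_i)\|^2$ is distributed as $(\int\|\mathbf f\|^\alpha z^\nu\mathrm dz)^{2/\alpha}$ times a fixed positive stable variable. Hence, for any index set $\mathcal J$ determined by the points,

$$\Big\|\sum_{i\in\mathcal J}v_ig_i\mathbf f(z_i)\Big\|=O_P\Big(\Big(\int_0^\infty\|\mathbf f(z)\|^\alpha z^\nu\,\mathrm dz\Big)^{1/\alpha}\Big),\tag{11}$$

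uniformly in $\mathbf f$, $\mathcal J$ and the dimension.

We also use the following standard fact. If $G$ is a centred Gaussian vector with covariance $\Sigma$, then

$$d_{TV}(G+u,G)\le|u|_\Sigma:=\sup\{|y'u|:y'\Sigma y\le1\},\tag{12}$$

and $|\cdot|_\Sigma$ is a Hilbert norm on the range of $\Sigma$.

**Lemma 7** *There are an index set $\mathcal N$ and an almost surely finite variable $\Lambda$, both determined by the points, such that $v_i\ge\Lambda^{-1}(1+z_i)^{-2/\alpha}$ for $i\in\mathcal N$ and, for all $F\in\mathcal B$,*

$$\sup_z\frac{|F(z)|}{(1+|z|)^{2/\alpha}}+\sum_{k\le p}|D_kF|\le\Lambda\Big(\sum_{i\in\mathcal N}v_i^2F(z_i)^2\Big)^{1/2}.$$

*Proof* Denote the supremum by $\|F\|_*$. There is a fixed Schwartz function $k_0$ with $F=F*k_0$ for all $F\in\mathcal B$. Hence $\|F^{(j)}\|_*\le C_j\|F\|_*$, and in particular $|D_kF|\le C\|F\|_*$.

Fix $\delta\in(0,1)$. Let $\mathcal N$ contain, for each $l\ge0$, the point with the largest $v_i$ among those with $z_i\in[l\delta,(l+1)\delta)$. For $z$ in the same cell as $z_i$,

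$$|F(z)|\le|F(z_i)|+C\delta(1+z)^{2/\alpha}\|F\|_*.$$

Choose $\delta$ so that $C\delta\le1/2$. As $F$ is even and $\|F\|_*<\infty$, we get

$$\|F\|_*\le C\sup_{i\in\mathcal N}(1+z_i)^{-2/\alpha}|F(z_i)|.$$

Since $\nu>-1$, the probability that the largest $v_i$ in cell $l$ is below $(1+l)^{-2/\alpha}$ is at most $e^{-(1+l)/C}$. By the Borel–Cantelli lemma, $\inf_{i\in\mathcal N}v_i(1+z_i)^{2/\alpha}>0$ almost surely. Both assertions follow. □

For an invertible matrix $\mathsf M$, let $\mathcal E^{\mathsf M}$ be the experiment (5) with $\mathsf M\theta$ in place of $\theta$. Let $\mathcal E^{[l]}$ be the experiment of observing only $X(F_0),\dots,X(F_l)$.

**Lemma 8** *The conditional density $q(\cdot\mid\mathbf S)$ exists. Moreover, $\Delta(\mathcal E^{\mathsf M},\mathcal E)\to0$ as $\mathsf M$ tends to the identity, and $\operatorname{def}(\mathcal E^{[l]},\mathcal E)\to0$ as $l\to\infty$.*

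*Proof* Condition on the Poisson points. By (12) and Lemma 7,

$$d_{TV}\big((\theta+\mathbf U,\mathbf S),(\mathbf U,\mathbf S)\big)\le E\min(1,\Lambda\|\theta\|).$$

This holds first for finitely many coordinates of $\mathbf S$, and therefore for all of them. The bound tends to zero with $\theta$. So the law of $(\mathbf U,\mathbf S)$ is the total variation limit of the laws obtained by adding a small independent Gaussian vector to $\mathbf U$. It is therefore absolutely continuous with respect to the product of Lebesgue measure and the law of $\mathbf S$. This gives $q$.

The experiment $\mathcal E^{\mathsf M}$ is equivalent to observing $(\theta+\mathsf M^{-1}\mathbf U,\mathbf S)$. Linear changes of variable act continuously on $L^1(\mathbf R^{p+1})$, so the second claim follows by dominated convergence.

For the third claim, let $\mathbf S_l=(U(F_j))_{p<j\le l}$. Given the data of $\mathcal E^{[l]}$, draw the remaining coordinates of $\mathbf S$ from their conditional law given $\mathbf S_l$. For every $\theta$, the total variation error is at most

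$$\int E\,\big|q(u\mid\mathbf S)-E[q(u\mid\mathbf S)\mid\mathbf S_l]\big|\,\mathrm du.$$

This tends to zero by martingale convergence and dominated convergence. □

The last lemma is needed only for Theorem 3.

**Lemma 9** *If $\beta<1$, then $\widetilde d-d=O_P(n^{-d/2})$.*

*Proof* The filter $\Theta_M(B)$ annihilates $m$. So $\Theta_M(B)Y_t=\sum_jb_j\xi_{t-j}$, where $b=(b_j)$ is the coefficient sequence of $\Theta_M(z)a(z)$. We claim that, for some $C_*>0$,

$$|b_j|\le CM^d(1+j/M)^{-\beta-1/2},\qquad\|b\|^2=C_*M^{1+2d}\big(1+O(M^{-d})\big).\tag{13}$$

For the first bound, use (9). The coefficients of $(1-z)^{-1-d}$ are $O((1+j)^d)$. Their second differences at lag $M$ are $O(M^2j^{d-2})$ for $j\ge4M$. The coefficients of $\Theta_M(z)a^*(z)$ are bounded, and are $O(Mj^{-\beta-1/2})$ for $j\ge2(p+2)M$. The second relation follows from Parseval's identity and

$$\frac{|a(e^{i\omega})|^2}{|1-e^{i\omega}|^2}=c^2\Gamma(d)^2|\omega|^{-2-2d}+O(|\omega|^{-2-d}).$$

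Fix $r\in(1/\beta,\alpha)$. By (13), $(\sum_{j\ge k}b_j^2)^{1/2}\le C\|b\|(1+k/M)^{-\beta}$. Lemma 1, applied to the terms gained or lost at the two ends of the sample, gives

$$\Sigma_M^{1/2}=\Big\|\sum_{s=1}^n\xi_sb_{\cdot-s}\Big\|_{\ell^2(\mathbf Z)}+O_P(M^{1/r}\|b\|).$$

The squared norm on the right is $\|b\|^2\|\xi\|^2+2\sum_{1\le s<t\le n}\varrho_{t-s}\xi_s\xi_t$, where $\varrho_k=\sum_jb_jb_{j+k}$. Here $|\varrho_k|\le\|b\|^2$ and $\sum_k|\varrho_k|\le CM\|b\|^2$. By Lemma 1, the double sum is $O_P((nM)^{1/r}\|b\|^2)$.

Finally, $n^{-2/\alpha}\|\xi\|^2$ converges in law to a positive stable variable. Taking $r$ close to $\alpha$ gives $\Sigma_M=\|b\|^2\|\xi\|^2(1+O_P(n^{-1/4}))$. The same holds with $2M$ in place of $M$, and (13) yields the claim. □

## 4 Proofs of main results

*Proof of Theorem 1.* Let $F\in\mathcal B$. By Lemma 3, $\|w_F\|_\infty\le C\tau n^{\varsigma\kappa}$ for some $\varsigma<1$. By Lemmas 5 and 6,

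$$\Big|\langle w_F,\widehat G-m\rangle-\int_0^1w_FR\,\mathrm dx\Big|\preceq n^{\varsigma\kappa+d-1/2}=n^{-\gamma-(1-\varsigma)\kappa}.$$

Therefore

$$\sigma_n^{-1}\langle w_F,\widehat G-m\rangle=U_n(F)+o_P(1).\tag{14}$$

Write $\widehat m-m=\sigma_n\sum_{k\le p}\tau^{-2k}y_kQ_k$. By Lemma 3,

$$\tau^{-2k}\langle w_F,Q_k\rangle=D_kF+O(\|w_F\|_\infty/n)=D_kF+o(1).$$

So (4) is a linear system in $y$ whose matrix tends to the identity. It has a unique solution for large $n$, and (14) gives $y_k=U_n(F_k)+o_P(1)$. Since $Q_k$ is monic of degree $k$,

$$\widehat\theta_k-\theta_k=y_k+O(\tau^{-2})\sum_{j>k}|y_j|=U_n(F_k)+o_P(1).\tag{15}$$

Lemma 5 gives the limit. Since $m\in V$, neither $\widehat G-m$ nor $\widehat m-m$ depends on $m$. □

*Proof of Theorem 2.* Step 1 shows that $\mathcal E$ can be simulated from the data. Steps 2–4 show that the data can be simulated from $\mathcal E$. Step 5 computes the risk.

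*Step 1.* For $j>p$, put $\widehat S_j=\sigma_n^{-1}\langle w_{F_j},\widehat G-\widehat m\rangle$. Since $D_kF_j=0$ for $k\le p$, the preceding proof gives $\widehat S_j=U_n(F_j)+o_P(1)$. Thus, for fixed $l$, the vector

$$(\widehat\theta-\theta,\widehat S_{p+1},\dots,\widehat S_l)$$

has a law free of $\theta$ and converges weakly to $(U(F_j))_{j\le l}$. The limit has a density, because linear independence of the $F_j$ makes its characteristic function integrable.

Add independent $N(0,\delta^2)$ variables to all coordinates. By Scheffé's lemma, the convergence then holds in total variation. As $\delta\to0$, the smoothed limit tends to the unsmoothed one in total variation. Hence $\operatorname{def}(\mathcal E_n,\mathcal E^{[l]})\to0$ for each $l$. By Lemma 8, $\operatorname{def}(\mathcal E_n,\mathcal E)\to0$.

*Step 2.* We embed the large Poisson points in the past innovations. Fix $\eta\in(0,1)$ and put

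$$\bar\tau=(1+\eta)\tau,\qquad\bar\sigma=(1-\eta)c(n\bar\tau^2)^{-\gamma},\qquad s(z)=n/\sinh^2(z/\bar\tau).$$

Since $\beta>1/2$, we can choose $b$ and then $\epsilon$ with

$$\gamma/\beta<b<2\gamma,\qquad0<2\epsilon<\min\{b\beta-\gamma,\ b(\beta-1/2),\ \gamma\}.\tag{16}$$

Define $z^*$ by $s(z^*)=n^b$, so that $z^*=O(\log^2n)$. Let

$$\mathcal I=\{i:z_i<z^*,\ v_i>n^{-\epsilon}\}.$$

Its expected size $K_n$ satisfies $K_n\preceq n^{\alpha\epsilon}$. To each $i\in\mathcal I$ attach a site and a value,

$$j_i=\lceil s(z_i)\rceil,\qquad\zeta_i=u_ig_i,\qquad\text{where }u_i=\bar\sigma v_is(z_i)^\beta/c.$$

Then $u_i\ge L_n:=\bar\sigma n^{b\beta-\epsilon}/c$, and $L_n\to\infty$.

With $\phi=z/\bar\tau$, we have $|\mathrm ds/\mathrm d\phi|=2n\cosh\phi/\sinh^3\phi$, and $\nu+1=2\alpha\gamma$. Hence the map $(z,v)\mapsto(s,u)$ carries the Poisson intensity to

$$(1-\eta)^\alpha\,\frac{(\phi/\sinh\phi)^\nu}{\cosh\phi}\,\mathrm ds\,\mu(\mathrm du)\le(1-\eta)^\alpha\,\mathrm ds\,\mu(\mathrm du).\tag{17}$$

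The inequality uses $\nu>-1$ and $1\le\sinh\phi/\phi\le\cosh\phi$.

The mixture $\int N(0,u^2)\mu(\mathrm du)$ has a density $C_1|y|^{-1-\alpha}$, where $\int(1-\cos y)C_1|y|^{-1-\alpha}\mathrm dy=1$. Conditions 1 and 4 force $f(y)\sim C_1|y|^{-1-\alpha}$ with the same constant. Let $\mu_j$ be the intensity measure of the values $\zeta_i$ at site $j$, and let $|\mu_j|$ be its mass. By (17), the density of $\mu_j$ is at most

$$\min\{(1-\eta)^\alpha C_1|y|^{-1-\alpha},\ CL_n^{-1-\alpha}\}.$$

As $f$ is positive and continuous, this is at most $f(y)$ for all $y$ once $n$ is large. Moreover, by (16),

$$\sum_j|\mu_j|^2\le CL_n^{-\alpha}K_n\to0.$$

So, with probability tending to one, no site carries two points.

Let $\xi_j'$, $j\ge1$, be independent of each other and of everything else, with laws

$$\frac{f(y)\,\mathrm dy-e^{-|\mu_j|}\mu_j(\mathrm dy)}{1-|\mu_j|e^{-|\mu_j|}}.$$

These are probability measures with densities at most $2f$. Put $\xi_{1-j}=\zeta_i$ if $i$ is the only point of $\mathcal I$ at site $j$, and $\xi_{1-j}=\xi_j'$ otherwise. The $\xi_{1-j}$ are then independent with density exactly $f$, and we use them in (7).

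Let $\rho'=\sum_j\xi_j'\mathbf a_j$. This series differs from that for $\rho$ in finitely many terms, and it is independent of $\{(z_i,v_i,g_i)\}$. When no site carries two points,

$$\rho=\rho'+\sum_{i\in\mathcal I}(\zeta_i-\xi'_{j_i})\mathbf a_{j_i}.\tag{18}$$

*Step 3.* We replace the responses $\mathbf a_{j_i}$ by band-limited ones. Put

$$\mathbf H(z)=(H_{t/n}(z/\bar\tau))_{t\le n},\qquad\mathbf F(z)=(F_{n,t}(z))_{t\le n},\qquad F_{n,t}=\widetilde H_{t/n}(\cdot/\bar\tau)\in\mathcal B,$$

and let $\mathcal D=\mathcal I\cup\{i:z_i\ge z^*\}$. Note that $\zeta_i\mathbf b_{s(z_i)}=\bar\sigma v_ig_i\mathbf H(z_i)$. Thus (18) becomes

$$\rho=\rho'+\bar\sigma\sum_{i\in\mathcal D}v_ig_i\mathbf F(z_i)+e_1+e_2+e_3+e_4,$$

where

$$e_1=-\sum_{i\in\mathcal I}\xi'_{j_i}\mathbf a_{j_i},\qquad e_2=\sum_{i\in\mathcal I}\zeta_i(\mathbf a_{j_i}-\mathbf b_{s(z_i)}),$$

$$e_3=-\bar\sigma\sum_{z_i\ge z^*}v_ig_i\mathbf H(z_i),\qquad e_4=\bar\sigma\sum_{i\in\mathcal D}v_ig_i(\mathbf H-\mathbf F)(z_i).$$

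By (8), (16) and the subadditivity of $x^{\alpha/2}$,

$$E\|e_1\|^{\alpha/2}\le CK_nn^{-b(\beta-1/2)\alpha/2}\to0,\qquad E\|e_2\|^{\alpha/2}\le CK_n\bar\sigma^{\alpha/2}\to0.$$

For $z\ge z^*$,

$$\|\mathbf H(z)\|^2=\sum_{t\le n}(1+t/s(z))^{-2\beta}\le Cs(z)\le Cn^be^{-2(z-z^*)/\bar\tau}.$$

So (11) gives $\|e_3\|\preceq n^{b/2-\gamma}$, and the exponent is negative. By Lemmas 2 and 4 and the relation $1/2-d-\kappa=\gamma$,

$$\|\Pi(\mathbf H-\mathbf F)(z)\|\le C_l\,n^{\gamma-\kappa\eta/5}(1+z/\bar\tau)^{-l}.$$

Taking $l$ large, (11) gives $\|\Pi e_4\|\preceq n^{-\kappa\eta/5}$.

Since $\|\Pi\|\le C$, we obtain $\|\Pi(e_1+\dots+e_4)\|\to0$ in probability. Condition on everything except $\xi_1,\dots,\xi_n$ and apply Lemma 1(ii). The law of $Y-m$ is then within $o(1)$ in total variation of the law of

$$\mathsf A\xi+\rho'+\bar\sigma\sum_{i\in\mathcal D}v_ig_i\mathbf F(z_i).\tag{19}$$

*Step 4.* We restore the small points. Given all the Poisson points, the sum over $\mathcal D$ in (19) is Gaussian; call its covariance $\Sigma$. By Lemma 7 and $z^*=O(\log^2n)$, we have $\mathcal N\subset\mathcal D$ with probability tending to one. On this event, Lemma 7 applied to $y'\mathbf F\in\mathcal B$ gives $|\mathbf F(z)|_\Sigma\le\Lambda(1+z)^{2/\alpha}$. Hence

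$$E\Big[\Big|\sum_{i\notin\mathcal D}v_ig_i\mathbf F(z_i)\Big|_\Sigma^2\ \Big|\ \{(z_i,v_i)\}\Big]\le\Lambda^2(1+z^*)^{4/\alpha}\sum_{i\notin\mathcal D}v_i^2\preceq n^{-\epsilon(2-\alpha)},$$

because $E\sum_{i\notin\mathcal D}v_i^2=C(z^*)^{\nu+1}n^{-\epsilon(2-\alpha)}$. By (12), extending the sum in (19) to all $i$ changes its law by $o(1)$ in total variation. Therefore $d_{TV}(Y,Y^*)\to0$ uniformly in $m$, where

$$Y_t^*=m(t/n)+\bar\sigma U(F_{n,t})+(\mathsf A\xi+\rho')_t.$$

Write $m=\bar\sigma\sum_{k\le p}\bar\tau^{-2k}\bar\theta_kP_k$. Lemma 4 gives $D_kF_{n,t}=\bar\tau^{-2k}P_k(t/n)$, so

$$Y_t^*=\bar\sigma\Big(\sum_{k\le p}\bar\theta_kD_kF_{n,t}+U(F_{n,t})\Big)+(\mathsf A\xi+\rho')_t.$$

The last term is independent of $U$ and free of $m$. Thus $Y^*$ is obtained by a Markov kernel from the experiment (5) with parameter $\bar\theta$.

Since $P_k$ is monic of degree $k$, (2) shows that $\bar\theta=\mathsf M_n\theta$ for a triangular matrix $\mathsf M_n$, and

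$$\mathsf M_n\to\operatorname{diag}\big((1+\eta)^{2\gamma+2k}/(1-\eta)\big)_{0\le k\le p}.$$

We have proved that $\operatorname{def}(\mathcal E^{\mathsf M_n},\mathcal E_n)\to0$. Letting $\eta\to0$ and using Lemma 8 gives $\operatorname{def}(\mathcal E,\mathcal E_n)\to0$. With Step 1, $\Delta(\mathcal E_n,\mathcal E)\to0$.

*Step 5.* For a bounded loss, convergence in $\Delta$ implies convergence of minimax risks. It remains to find the minimax risk in $\mathcal E$. Call the right-hand side of (6) $\mathcal R$. The inner integral is continuous in $y$, so a measurable near-minimizer $y(\mathbf S)$ exists. The estimator $(\theta+\mathbf U)-y(\mathbf S)$ has constant risk, which can be made arbitrarily close to $\mathcal R$.

Conversely, let $\theta$ be uniform on $[-x,x]^{p+1}$ and independent of $(\mathbf U,\mathbf S)$. As $x\to\infty$, the total variation distance between $(\theta+\mathbf U,\mathbf U,\mathbf S)$ and $(\theta,\mathbf U,\mathbf S)$ tends to zero. So, uniformly in $T$,

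$$EL\big(T(\theta+\mathbf U,\mathbf S)-\theta\big)=EL\big(\mathbf U+T(\theta,\mathbf S)-\theta\big)+o(1)\ge\mathcal R+o(1).$$

This proves (6). □

*Proof of Theorem 3.* Here $\alpha>1$, $d=1-\beta$, $\kappa=1/\alpha-1/2$ and $\lambda=n^{1/4}$. We use Le Cam's discretization device. By Lemma 9 and $\epsilon<d/2$, with probability tending to one $\widehat d$ is one of the at most five grid points within $2n^{-\epsilon}$ of $d$. It therefore suffices to prove (15) for $\check\theta$ when $\widehat d$ is replaced by a deterministic $d'=d'_n$ with $|d'-d|\le2n^{-\epsilon}$.

Let $w$ be the weight (3) for $F$, computed with $\beta'=1-d'$. By Lemma 3, $\|w\|_\infty\preceq n^{\pi\epsilon/40}$. We prove the analogue of (14),

$$\sigma_n^{-1}\langle w,\check G-m\rangle=U_n(F)+o_P(1).\tag{20}$$

The rest of the proof of Theorem 1 then applies, because $D_k$ and $Q_k$ depend continuously on $\beta$.

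First consider the past. Let

$$R'(x)=c\sum_{s\ge1}s^{-\beta}(1+nx/s)^{-\beta'}\xi_{1-s}.$$

By (10), $\int_0^1wR'\,\mathrm dx=\sigma_nU_n(F)$ exactly. The coefficients of $\xi_{1-s}$ in $R$ and $R'$ differ by at most $Cn^{-\epsilon}(\log n)(nx+s)^{-\beta}$. The $L^2[0,1]$ norm of $(nx+s)^{-\beta}$ is at most $C\min(n^{-1/2}s^{1/2-\beta},s^{-\beta})$. So Lemma 1 gives $\|R-R'\|_{L^2}\preceq n^{-\gamma-\epsilon}$. With Lemma 5 and $\gamma+\epsilon<1/2$, we get

$$\sigma_n^{-1}\langle w,\rho\rangle=U_n(F)+o_P(1).\tag{21}$$

Next, put

$$Z=\mathsf T_{d'}\mathsf A\xi,\qquad g=\mathsf T_{d'}(\rho+m-\widetilde m).$$

Then $\check G-m-\rho=\mathsf T_{-d'}(\psi_\lambda(Z+g)-g)$. Hence

$$\langle w,\check G-m-\rho\rangle=\sum_tu_t\psi_\lambda(Z_t)+\sum_tu_t\{\psi_\lambda(Z_t+g_t)-\psi_\lambda(Z_t)-g_t\},\tag{22}$$

with deterministic weights satisfying $\|u\|_\infty\le Cn^{d-1}\|w\|_\infty$.

We bound the first sum in (22). Let $\pi_j$ be the coefficients of $(1-z)^{d'}a(z)$, and put $r=1-\epsilon/2$. The assumption on $\epsilon$ gives

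$$r>\alpha/2,\qquad r(1+d)>1,\qquad r(\beta+1/2)>1.$$

So the coefficients of $(1-z)^{d'}a^*(z)$ are bounded in $\ell^r$ for large $n$. Those of $(1-z)^{d'-d}$ are $O(n^{-\epsilon}/j)$ for $1\le j\le n$. By (9),

$$\sum_{j<n}|\pi_j|^r\le C+Cn^{-\epsilon r+1-r}\le C.\tag{23}$$

The first sum in (22) has mean zero by symmetry. Replacing $\xi_j$ by an independent copy $\xi_j^*$ changes it by at most

$$\|u\|_\infty\sum_{t\ge j}\min\{2\lambda,|\pi_{t-j}||\xi_j-\xi_j^*|\}\le C\|u\|_\infty\lambda^{1-r}|\xi_j-\xi_j^*|^r.$$

Its $j$th martingale difference is a conditional expectation of this change. The von Bahr–Esseen (1965) inequality states that $E|\sum_j\Delta_j|^{r'}\le2\sum_jE|\Delta_j|^{r'}$ for martingale differences $\Delta_j$ and $1\le r'\le2$. Apply it with $r'<\alpha/r$ close to $\alpha/r$. This gives

$$\|u\|_\infty^{-1}\Big|\sum_tu_t\psi_\lambda(Z_t)\Big|\preceq n^{r/\alpha+(1-r)/4}\le n^{1/\alpha-\epsilon/8}.\tag{24}$$

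For the second sum in (22), we first show that $\|g\|\preceq n^\kappa$. Let $1_k$ be the indicator vector of $\{1,\dots,k\}$. The Parseval bound in the proof of Lemma 2 gives

$$\|\mathsf T_{d'}1_k\|\le Ck^{\beta-1/2},\qquad\|\mathsf T_{d'}v\|\le Cn^{\beta-1/2}\|v\|_{BV}.$$

Writing the decreasing vector $\mathbf b_s$ as a positive combination of the $1_k$, we obtain

$$\|\mathsf T_{d'}\mathbf b_s\|\le C\min(s^{-1/2},n^{\beta-1/2}s^{-\beta}).$$

With (8), $\|\mathsf T_{d'}\|\le C$ and Lemma 1, this gives $\|\mathsf T_{d'}\rho\|\preceq n^\kappa$. In each coefficient of $\widetilde m-m$, the weight of $\xi_j$ is $O((n+|j|)^{-\beta})$. So these coefficients are $\preceq n^{-\gamma}$ by Lemma 1, and $\|\mathsf T_{d'}(m-\widetilde m)\|\preceq n^\kappa$ as well.

The term in braces in (22) is at most $|g_t|$ in absolute value. It vanishes if $|Z_t|\le\lambda/2$ and $|g_t|\le\lambda/2$. By (23), $E|Z_t|\le C$, so the number of $t$ with $|Z_t|>\lambda/2$ is $O_P(n/\lambda)$. The absolute values of these terms therefore sum to at most

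$$\|g\|\,O_P\big((n/\lambda)^{1/2}\big)+2\|g\|^2/\lambda\preceq n^{1/\alpha-1/8}.$$

Together with (22) and (24), this yields

$$|\langle w,\check G-m-\rho\rangle|\preceq n^{\pi\epsilon/40+d-1+1/\alpha-\epsilon/8}=n^{-\gamma-\epsilon(5-\pi)/40}.$$

The left-hand side is thus $o_P(\sigma_n)$. With (21), this proves (20) and the theorem. □
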